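\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\br}[1]{\langle#1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks

\begin{document}
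\title[Studentized second moment estimators]{Berry-Esseen bounds of studentized second moment estimators for arbitrary stationary Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z$ be a centered stationary Gaussian process with completely unknown covariance, observed on $[0,T]$ or at $n$ equidistant times with any step. We construct an exactly unbiased, tuning-free estimator of the variance of the second moment estimator of $\E[Z_0^2]$. We prove that the resulting studentized statistic is within $C\kappa$ of the normal law in total variation, where $C$ is absolute and $\kappa$ is the skewness of the second moment estimator. This is the rate that is optimal when the true variance is known. We deduce confidence intervals that are valid for every $Z$ and every sample size, and whose length is asymptotically the oracle one whenever a central limit theorem holds. Irregular sampling behaves differently. If the $n$ times are drawn at random from a grid of $N\ge n^3$ points, the shortest intervals valid for every $Z$ have, on independent data, length of exact order $\min\{(\log N/(n\log n))^{1/2},n^{-1/4}\}$.
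\end{abstract}
\maketitle

\section{Introduction}

A Berry-Esseen bound for an estimator is meant to tell how far a confidence interval built on it can be trusted. For second moments of Gaussian processes, Malliavin calculus has produced very precise bounds. However, they concern the estimator divided by its true or limiting standard deviation, which depends on the entire covariance function and is unknown outside parametric models. We ask what can be done when \emph{nothing} is known about the covariance.

Throughout, $Z=\{Z_t\}$ is a continuous centered stationary Gaussian process with covariance $\rho$ and variance $f_Z\coloneqq\rho(0)>0$. As in the work of Douissi, Es-Sebaiy, Kerchev and Nourdin~\cite{DEKN}, there are two observation schemes.
\begin{itemize}
\item If the path is recorded on $[0,T]$, we set, for $j\in\Z$,
\[
\widehat f_T(Z)\coloneqq\frac1T\int_0^TZ_t^2\,dt,\qquad J_j\coloneqq\frac1T\int_0^Te^{\ii\pi jt/T}Z_t\,dt.
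\]
\item If it is recorded at the times $t_k=k\Delta$, $1\le k\le n$, we set $T\coloneqq n\Delta$ and
\[
\widetilde f_n(Z)\coloneqq\frac1n\sum_{k=1}^nZ_{t_k}^2,\qquad J_j\coloneqq\frac1n\sum_{k=1}^ne^{\ii\pi jk/n}Z_{t_k}.
\]
\end{itemize}
Let $\bar f$ stand for either estimator, let $\NN$ be a standard normal variable, and put
\[
V\coloneqq\Var(\bar f),\qquad \kappa\coloneqq V^{-3/2}\,\E[(\bar f-f_Z)^3]\in(0,2\sqrt2].
\]
The fourth cumulant of $(\bar f-f_Z)/\sqrt V$ is $O(\kappa^{4/3})$. Hence, by the optimal fourth moment theorem~\cite{NP15}, this variable is asymptotically normal if and only if $\kappa\to0$, and its total variation distance to $\NN$ is then of exact order $\kappa$; see also~\cite{NV}. Our first result is that the same accuracy can be reached from the data alone.

\begin{theorem}\label{thm:BE}
For each of the above observation schemes there is a quartic form $\widehat V$ in the observations, not depending on $\rho$, such that for every process $Z$,
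\[
\E\widehat V=V,\qquad \E\big[(\widehat V/V-1)^2\big]\le C\kappa^{4/3},\qquad
d_{TV}\bigg(\frac{\bar f-f_Z}{|\widehat V|^{1/2}},\NN\bigg)\le C\kappa,
\]
where $C$ is an absolute constant.
\end{theorem}

Here and below a ratio with zero denominator is set to $0$. There is no bandwidth, no condition on $\Delta$, and no assumption on the decay or smoothness of $\rho$. The spectral measure may be singular.

The bound still contains the unknown number $\kappa$, which need not be small. This last dependence can also be removed. Call a confidence interval $\II$ \emph{honest} at level $1-\alpha$ if $\PP(f_Z\in\II)\ge1-\alpha$ for every process $Z$. We write $|\II|$ for its length, and define $z=z(\alpha)$ by $\PP(|\NN|>z)=\alpha$.

\begin{theorem}\label{thm:CI}
For $\alpha\in(0,1)$ there are constants $C_\alpha,C'_\alpha$, depending only on $\alpha$, such that for each of the above schemes the interval $\II$ with endpoints
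\[
\bar f\pm\Big(z|\widehat V|^{1/2}+C_\alpha\sup_{j\in\Z}|J_j|^2\Big)
\]
is honest at level $1-\alpha$ and satisfies $\E\big|\,|\II|/(2z\sqrt V)-1\big|\le C'_\alpha\kappa^{1/3}$ for every $Z$.
\end{theorem}

So the expected length is always $O(\sqrt V)$, and the length is equivalent to the oracle length $2z\sqrt V$ whenever the central limit theorem holds. On independent data, $\II$ is asymptotically as short as the classical chi-square interval. Both theorems extend to autocovariances (Theorem~\ref{thm:gen}).

Equal spacing of the observations is essential, and we determine the price of giving it up. For arbitrary times $t_1,\dots,t_n$, let
\[
L_\alpha(t_1,\dots,t_n)\coloneqq\inf_{\II}\ \sup_{s>0}\ s^{-1}\E_s|\II|.
\]
The infimum is over the intervals based on $Z_{t_1},\dots,Z_{t_n}$ that are honest at level $1-\alpha$, and under $\E_s$ the observations are independent with law $\NN(0,s)$. For equidistant times, Theorem~\ref{thm:CI} gives $L_\alpha\le(2\sqrt2z+o(1))n^{-1/2}$.

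\begin{theorem}\label{thm:irr}
Let $\alpha\in(0,1/2)$. There are $c,C>0$, depending only on $\alpha$, such that the following holds.
\begin{enumerate}
\item[(i)] For all times, $L_\alpha(t_1,\dots,t_n)\le Cn^{-1/4}$.
\item[(ii)] Let $t_1,\dots,t_n$ be independent and uniform on a grid $\{\Delta,2\Delta,\dots,N\Delta\}$ with $N=N_n\ge n^3$, or on an interval, in which case we put $N=\infty$. Then, with probability tending to one as $n\to\infty$,
\[
c\,\ell\le L_\alpha(t_1,\dots,t_n)\le C\ell,\qquad\text{where }\ \ell\coloneqq\min\bigg\{\sqrt{\frac{\log N}{n\log n}},\ n^{-1/4}\bigg\}.
\]
\end{enumerate}
\end{theorem}

Thus the parametric rate survives random sampling exactly when the resolution of the clock is polynomial in $n$. Part (i) does not even require stationarity (Proposition~\ref{prop:any}).

The closest earlier results fall into three groups.
\begin{itemize}
\item \emph{Deterministic normalization.} The bounds of~\cite{DEKN} assume $\rho\in L^2$. In discrete time they tend to zero only if $n\Delta^{2a+1}\to0$, where $a$ is a H\"older exponent of $Z$. Es-Sebaiy and Chen~\cite{EC} recently sharpened them, assuming polynomial decay of $\rho$ and $\rho'$. For a fixed step see~\cite{BBNP,NV,EV,BBE}. These bounds are for statistics normalized by an exact or limiting variance.
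\item \emph{Studentization.} Edgeworth expansions and Berry-Esseen bounds for studentized time series statistics are given in~\cite{VR,La,St}. They involve a bandwidth and require weak dependence or local smoothness of the spectrum. Self-normalization~\cite{Sh} avoids the bandwidth, but relies on a functional limit theorem and has a non-Gaussian limit. That squared periodograms estimate the integrated squared spectral density without smoothing is classical; see~\cite{DC}. Our $\widehat V$ builds on this idea.
\item \emph{Uniform validity.} For the spectral density at a point, and for standard autocorrelation robust tests on a mean, uniform validity over large classes of covariances fails~\cite{Po,PP}. The interval of Theorem~\ref{thm:CI} has the shape of an empirical Bernstein bound~\cite{MP}. Empirical bounds for bounded, weakly dependent data appear in~\cite{AD}.
\end{itemize}

The main idea is to use Fej\'er-Riesz factorization to write $V$ \emph{exactly} as a signed sum of squared variances of linear statistics that are localized in frequency. Exactness matters. For a fractional Ornstein-Uhlenbeck process with $5/8<H<3/4$, a bias coming from the lowest frequencies alone would contribute an error $T^{4H-3}$, which is larger than $\kappa$. We have not tried to optimize numerical constants.

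Section~\ref{sec:tools} contains the Gaussian tools and a normal approximation result for ratios. Theorems~\ref{thm:BE} and~\ref{thm:CI} are proved in Section~\ref{sec:stat}, and Theorem~\ref{thm:irr} in Section~\ref{sec:irr}. Section~\ref{sec:OU} treats fractional Ornstein-Uhlenbeck processes. The proofs of four deterministic lemmas are postponed to Section~\ref{sec:tech}.

\section{Elements of analysis on Wiener space}\label{sec:tools}

Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are absolute. We write $\norm{\cdot}_{L^p}$ for norms of random variables, and $\norm{\cdot}_p$ for $\ell^p$ norms of sequences and Schatten norms of operators. Let $X$ be an isonormal Gaussian process over a real separable Hilbert space $\HC$, let $D$ be the Malliavin derivative, and let $\mathcal P_4$ be the sum of the Wiener chaoses of order at most $4$. The first three facts below can be found in~\cite[Chapters 2 and 3]{NP-book}.
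\begin{itemize}
\item \emph{Hypercontractivity.} On $\mathcal P_4$, the norms of $L^p$ and $\mathbb D^{1,p}$, $2\le p<\infty$, are all equivalent.
\item \emph{Integration by parts.} Let $A$ be a symmetric Hilbert-Schmidt operator on $\HC$ with eigenvalues $\lambda_i$. Then $F=I_2(A)=\sum_i\lambda_i(G_i^2-1)$ with $G_i$ independent standard normal. The operator $\LL H\coloneqq\frac12\br{DF,DH}$ obeys the chain rule, maps $\mathcal P_4$ continuously into itself, and satisfies
\begin{equation}\label{eq:ibp}
\E[FH]=\E[\LL H]\quad(H\in\mathbb D^{1,2}),\qquad \LL X(g)=X(Ag)\quad(g\in\HC).
\end{equation}
\item \emph{Stein's equation.} For $\varphi$ bounded and continuous, $u'(x)-xu(x)=\varphi(x)-\E\varphi(\NN)$ has a $C^1$ solution $u_\varphi$ with $|u_\varphi|,|u'_\varphi|\le4\sup|\varphi|$.
\item \emph{Small values.} If $Q$ is a finite sum of squares of jointly Gaussian centered variables, then
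\begin{equation}\label{eq:small}
\PP(Q\le x\,\E Q)\le\sqrt{ex},\qquad x>0.
\end{equation}
Indeed, diagonalization gives $\E e^{-sQ/\E Q}\le(1+2s)^{-1/2}$, and Markov's inequality applies with $s=1/(2x)$.
\end{itemize}

We need a bound for ratios in which the error $R$ of the denominator enters through $\E R^2$, and not through its square root. The proof borrows from~\cite{NP15} the device of using Stein's equation twice.

\begin{proposition}\label{prop:ratio}
Let $F=I_2(A)$ with $\E F^2=1$, let $R\in\mathcal P_4$ be centered, and put
\[
S\coloneqq F/|1+R|^{1/2},\qquad\eta\coloneqq\norm A_3^3+\E R^2+\norm{\LL R}_{L^2}.
\]
Let $\chi\in\bigcap_{p<\infty}\mathbb D^{1,p}$ take values in $[0,1]$. Then, for every Borel set $E\subset\R$,
\[
\big|\E[\one_E(S)\chi]-\PP(\NN\in E)\,\E\chi\big|\le C\Big(\eta+\norm{\LL\chi}_{L^2}+\sqrt{\eta\Var\chi}\;\E[(1+\NN^2)\one_E(\NN)]\Big).
\]
In particular, taking $\chi=1$, we have $d_{TV}(S,\NN)\le C\eta$.
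\end{proposition}

\begin{proof}
We may assume $\eta\le1$. Fix a smooth compactly supported $\psi$ with $\psi(r)=(1+r)^{-1/2}$ for $|r|\le1/2$. Put $\Psi=\psi(R)$ and $S'=F\Psi$. Since $\PP(S\ne S')\le\PP(|R|>1/2)\le4\eta$, we may replace $S$ by $S'$. Approximating $\one_E$ in $L^1$ of the sum of the laws of $S'$ and $\NN$, we may also replace $\one_E$ by a continuous $\varphi:\R\to[0,1]$.

Let $\Gamma=\LL F=2\sum\lambda_i^2G_i^2$. Then $\E\Gamma=1$, $\Var\Gamma=8\sum\lambda_i^4\le8\eta$ and $\LL\Gamma=4\sum\lambda_i^3G_i^2$. The variable $B=1+R-\Gamma$ is centered. Since $|\psi(r)^2-1+r|\le Cr^2$ on $\R$, we have $1-\Psi^2\Gamma=B+R(\Gamma-1)+O(R^2\Gamma)$. By hypercontractivity,
\[
\E B^2+\norm{\LL B}_{L^2}+\norm{\LL\Psi}_{L^4}+\norm{1-\Psi^2\Gamma-B}_{L^2}\le C\eta .
\]
Let $g$ be continuous with $|g|\le4$, let $u=u_g$, and let $H\in\bigcap_p\mathbb D^{1,p}$. Applying~\eqref{eq:ibp} to $\Psi u(S')H$ gives
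\begin{align}
\E[(g(S')-\E g(\NN))H]&=\E[u'(S')H(1-\Psi^2\Gamma)]-\E[(u(S')+S'u'(S'))H\LL\Psi]\notag\\
&\qquad-\E[\Psi u(S')\LL H]\notag\\
&=\E[u'(S')HB]+O\big(\eta\norm H_{L^2}+\norm{\LL H}_{L^1}\big).\label{eq:step}
\end{align}
Use~\eqref{eq:step} first with $(g,H)=(\varphi,\chi)$ and then with $(g,H)=(u'_\varphi,\chi B)$. In the second case the leading term is $O(\E B^2)$. Therefore
\[
\E[(\varphi(S')-\E\varphi(\NN))\chi]=\E[u'_\varphi(\NN)]\,\E[\chi B]+O(\eta+\norm{\LL\chi}_{L^2}).
\]
Finally, $|\E[\chi B]|\le C\sqrt{\eta\Var\chi}$, and Gaussian integration by parts in Stein's equation gives $\E u'_\varphi(\NN)=-\frac12\E[\varphi(\NN)(\NN^2-1)]$.
\end{proof}

\section{Inference for stationary Gaussian processes}\label{sec:stat}

\subsection{Continuous-time and discrete-time observations}
Our class of processes is invariant under a change of time unit, so we take $T=1$ and treat both schemes together. In discrete time, let $\G=\frac1n\Z$, let $m$ be $\frac1n$ times counting measure, and put $\Lambda=\R/2\pi n\Z$ and $\J=\Z\cap(-n,n]$. In continuous time, let $\G=\Lambda=\R$, let $m$ be Lebesgue measure, and put $\J=\Z$. For $\lambda\in\Lambda$, $|\lambda|$ is the distance to $0$. With $\W=(0,1]\cap\G$,
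\[
\bar f=\int_\W Z_t^2\,m(dt),\qquad \rho(t)=\int_\Lambda e^{\ii t\lambda}\mu(d\lambda)\quad(t\in\G),
\]
where $\mu$ is a finite symmetric measure. Write $\widehat g(\lambda)=\int g(t)e^{\ii t\lambda}m(dt)$. For $g\in L^2(m)$ vanishing outside $(-1,1]$, Parseval's identity reads
\begin{equation}\label{eq:pars}
\sum_{j\in\J}|\widehat g(\pi j)|^2=2\int|g|^2dm .
\end{equation}
The function $\Theta\coloneqq\widehat{\one_\W}$ has modulus $|\sin(\lambda/2)/(n\sin(\lambda/2n))|$ or $|\sin(\lambda/2)/(\lambda/2)|$. Hence
\begin{equation}\label{eq:dir}
|\Theta(\lambda)|\le C(1+|\lambda|)^{-1},\qquad |\Theta(\lambda)|\ge2/\pi\quad\text{if }|\lambda|\le\pi.
\end{equation}
Let $\Sigma$ be the operator on $L^2(\W,m)$ with kernel $\rho(t-s)$. Then $\br{\Sigma g,g}=\int|\widehat g|^2d\mu$, $V=2\norm\Sigma_2^2$ and $\kappa=8\norm\Sigma_3^3/V^{3/2}$.

We prove a statement that also covers autocovariances and their linear combinations. Let $0\le h\in\G$, and let $\beta$ be a real signed measure on $[0,h]\cap\G$ of total variation at most $1$. Suppose that $Z$ is observed on $(0,1+h]\cap\G$, and put
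\[
f_\beta=\int\rho\,d\beta,\qquad \bar f_\beta=\int_\W\!\int Z_tZ_{t+s}\,\beta(ds)\,m(dt),\qquad V_\beta=\Var\bar f_\beta,\qquad M_p=\norm{(|J_j|^2)_{j\in\J}}_p .
\]

\begin{theorem}\label{thm:gen}
Let $\widehat V_\beta$ be the statistic defined in~\eqref{eq:Vhat} below. Assume $V_\beta>0$ and put $\varepsilon\coloneqq\norm\Sigma_3^3/V_\beta^{3/2}=\frac\kappa8(V/V_\beta)^{3/2}$.
\begin{enumerate}
\item[(i)] We have $\E\widehat V_\beta=V_\beta$, $\E[(\widehat V_\beta/V_\beta-1)^2]\le C\varepsilon^{4/3}$ and
\[
d_{TV}\big((\bar f_\beta-f_\beta)/|\widehat V_\beta|^{1/2},\NN\big)\le C\varepsilon.
\]
\item[(ii)] Let $p=3$, or let $p=\infty$ and $\beta=\delta_0$. There are $C_\alpha,C_\alpha'$, depending only on $\alpha\in(0,1)$, such that the interval $\II_\beta$ with endpoints $\bar f_\beta\pm(z|\widehat V_\beta|^{1/2}+C_\alpha M_p)$ satisfies
\[
\PP(f_\beta\in\II_\beta)\ge1-\alpha,\qquad \E\big|\,|\II_\beta|/(2zV_\beta^{1/2})-1\big|\le C'_\alpha(\varepsilon^{1/3}+\varepsilon^{2/3}).
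\]
\end{enumerate}
\end{theorem}

If $V_\beta=0$, coverage is trivial. Theorems~\ref{thm:BE} and~\ref{thm:CI} are the case $h=0$, $\beta=\delta_0$, $p=\infty$.

Let $\HC$ be the closed real span of the functions $e^{\ii t\cdot}$, $t\in\G$, in $L^2(\mu)$, and set $X(e^{\ii t\cdot})=Z_t$. The complexification of $\HC$ is $L^2(\mu)$. With $b(\lambda)=\int e^{\ii s\lambda}\beta(ds)$, the product formula gives $\bar f_\beta-f_\beta=I_2(A_\beta)$, where
\begin{equation}\label{eq:A}
(A_\beta g)(\lambda)=\int_\Lambda\frac{b(\lambda)+\overline{b(\nu)}}2\,\Theta(\lambda-\nu)\,g(\nu)\,\mu(d\nu).
\end{equation}
If $\mathcal F:L^2(\W,m)\to L^2(\mu)$ is the map $g\mapsto\widehat g$, then $A_{\delta_0}=\mathcal F\mathcal F^*$ and $\Sigma=\mathcal F^*\mathcal F$. So these two operators have the same nonzero eigenvalues. Since $A_\beta=\frac12(bA_{\delta_0}+A_{\delta_0}\bar b)$ and $|b|\le1$,
\begin{equation}\label{eq:schatten}
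\norm{A_\beta}_p\le\norm\Sigma_p,\qquad 1\le p\le\infty.
\end{equation}

We use four lemmas, proved in Section~\ref{sec:tech}. The first is the classical theorem of Fej\'er-Riesz and Boas-Kac~\cite{BK}.

\begin{lemma}\label{lem:root}
Let $\phi$ be a real, even, continuous function on $\G$ that vanishes for $|t|\ge1+h$, with $\widehat\phi$ nonnegative and integrable. Then $\widehat\phi=|\widehat\xi|^2$ for some real $\xi\in L^2(m)$ vanishing outside $(0,1+h]$.
\end{lemma}

\begin{lemma}\label{lem:kernel}
Let $w(t)=(1-|t|)_+^{1/2}$ and $w_*(t)=11(1-|t|^{1/2})_+$. The real even functions $K=\widehat w$ and $q=\widehat{w_*}$ satisfy $|K(\lambda)|\le q(\lambda)\le C(1+|\lambda|)^{-3/2}$ on $\Lambda$.
\end{lemma}

For $k\in\Z$, put $\br k=1+|k|$ and $a_k=\br k^{-3/4}$. Note that $(a*a)_k\le C\br k^{-1/2}$.

\begin{lemma}\label{lem:seq}
For nonnegative sequences $x,y$ indexed by $\Z$,
\begin{align}
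\sum_{i,k,l}x_ix_kx_l\,\br{i-k}^{-1}\br{i-l}^{-1}\br{k-l}^{-1/2}&\le C\norm x_3^3,\label{eq:tri}\\
\sum_{i,j}y_iy_j\Big(\sum_kx_k\,a_{k-i}\,a_{k-j}\Big)^2&\le C\norm x_3^2\norm y_3^2.\label{eq:quad}
\end{align}
\end{lemma}

Let $\Lambda_k=\{\lambda\in\Lambda:\pi k\le|\lambda|<\pi(k+1)\}$, $\mu_k=\mu(\Lambda_k)$ and $\bmu=(\mu_k)_{k\in\Z}$. Let $d=(\E|J_j|^2)_{j\in\J}$. The next lemma is a version of a known description of Schatten norms of Toeplitz operators~\cite{Ro}.

\begin{lemma}\label{lem:cells}
For $p\in\{3,\infty\}$, the norms $\norm\bmu_p$, $\norm d_p$ and $\norm\Sigma_p$ agree up to absolute constant factors.
\end{lemma}

\subsection{An unbiased estimator of the variance}
The transform of $w^2$ is $|\Theta|^2$. The polarized form of~\eqref{eq:pars} therefore gives
\begin{equation}\label{eq:KK}
2|\Theta(\lambda-\nu)|^2=\sum_{j\in\J}K(\lambda-\pi j)K(\nu-\pi j).
\end{equation}
Put $r_1=(1+|b|^2)/2$, $r_2=(1-|b|^2)/2$, $r_3=\operatorname{Re}b$ and $r_4=\operatorname{Im}b$. Then
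\[
\tfrac14\big|b(\lambda)+\overline{b(\nu)}\big|^2=\tfrac12\sum_{l=1}^4(-1)^{l+1}r_l(\lambda)r_l(\nu).
\]
Since $V_\beta=2\norm{A_\beta}_2^2$, formulas~\eqref{eq:A} and~\eqref{eq:KK} yield
\begin{equation}\label{eq:V}
V_\beta=\frac12\sum_{l=1}^4(-1)^{l+1}U(r_l),\qquad U(r)\coloneqq\sum_{j\in\J}\Big(\int r(\lambda)K(\lambda-\pi j)\,\mu(d\lambda)\Big)^2.
\end{equation}

Let $r$ be one of the $r_l$. It is real, bounded by $1$, and is the transform of a complex measure on $[-h,h]\cap\G$. For $j\in\J$ and $e\in\{-1,0,1\}$, let $P_{j,e}$ be the even part of the function
\[
\lambda\mapsto q(\lambda-\pi j)+e\,r(\lambda)K(\lambda-\pi j).
\]
By Lemma~\ref{lem:kernel}, $P_{j,e}$ is nonnegative and integrable. It is the transform of a real, even, continuous function vanishing for $|t|\ge1+h$. By Lemma~\ref{lem:root} we can choose a real $\xi_{j,e}$, supported in the observation window, with $|\widehat{\xi_{j,e}}|^2=P_{j,e}$. Any choice will do, and it does not involve $\rho$. Define $W_{j,e}\coloneqq\int\xi_{j,e}(t)Z_t\,m(dt)$ and
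\begin{equation}\label{eq:Vhat}
\widehat U(r)\coloneqq\frac16\sum_{j\in\J}\big(W_{j,1}^4+W_{j,-1}^4-2W_{j,0}^4\big),\qquad \widehat V_\beta\coloneqq\frac12\sum_{l=1}^4(-1)^{l+1}\widehat U(r_l).
\end{equation}
For $\beta=\delta_0$, choosing equal roots for equal functions, this is simply $\widehat V=\widehat U(1)$.

\begin{proposition}\label{prop:U}
Let $\LL_\beta$ be the operator $\LL$ associated with $I_2(A_\beta)$. The series $\widehat U(r)$ converges in $\mathcal P_4$, and
\[
\E\widehat U(r)=U(r),\qquad\Var\widehat U(r)\le C\norm\Sigma_3^4,\qquad\norm{\LL_\beta\widehat U(r)}_{L^2}\le C\norm\Sigma_3^3 .
\]
\end{proposition}

\begin{proof}
Write $\iota=(j,e)$, $g_\iota=\widehat{\xi_\iota}$ and $v_\iota=\E W_\iota^2=\int P_\iota\,d\mu$, so that $W_\iota=X(g_\iota)$. We have $P_\iota(\lambda)\le q(\lambda-\pi j)+q(\lambda+\pi j)$, and $|\lambda\pm\nu|\ge||\lambda|-|\nu||$ on $\Lambda$. Thus Lemma~\ref{lem:kernel} and~\eqref{eq:dir} give
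\begin{equation}\label{eq:loc}
|g_\iota(\nu)|\le Ca_{k-|j|},\qquad|\Theta(\lambda-\nu)|\le C\br{i-k}^{-1}\qquad(\lambda\in\Lambda_i,\ \nu\in\Lambda_k).
\end{equation}
In particular $v_\iota\le Cy_{|j|}$, where $y=a^2*\bmu$. As $a^2\in\ell^1$, we have $y\in\ell^1$ and $\norm y_3\le C\norm\bmu_3$. Each value of $|j|$ corresponds to at most six indices $\iota$. Hence $\sum v_\iota^2<\infty$, and the series converges absolutely in $L^2$ and almost surely.

Since $\mu$ is symmetric, $v_{j,e}=v_{j,0}+e\int r(\lambda)K(\lambda-\pi j)\mu(d\lambda)$. Together with $\E W_\iota^4=3v_\iota^2$, this gives $\E\widehat U(r)=U(r)$.

Next, let $c_{\iota\iota'}=\E[W_\iota W_{\iota'}]$. The Hermite expansion of $x^4$ gives
\[
0\le\Cov(W_\iota^4,W_{\iota'}^4)=72v_\iota v_{\iota'}c_{\iota\iota'}^2+24c_{\iota\iota'}^4\le96v_\iota v_{\iota'}c_{\iota\iota'}^2.
\]
By~\eqref{eq:loc}, $|c_{\iota\iota'}|\le C\sum_k\mu_ka_{k-|j|}a_{k-|j'|}$. So~\eqref{eq:quad} yields $\Var\widehat U(r)\le C\norm\bmu_3^4$.

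Finally, $\LL_\beta(W_\iota^4)=4W_\iota^3X(A_\beta g_\iota)$ by~\eqref{eq:ibp}. Hence
\[
\norm{\LL_\beta\widehat U(r)}_{L^2}\le C\sum_\iota v_\iota^{3/2}\norm{A_\beta g_\iota}_\HC\le C\norm\bmu_3^{3/2}\Big(\sum_\iota\norm{A_\beta g_\iota}_\HC^2\Big)^{1/2}.
\]
By~\eqref{eq:A}, \eqref{eq:loc} and~\eqref{eq:tri},
\begin{align*}
\sum_\iota\norm{A_\beta g_\iota}_\HC^2&\le C\sum_{j}\sum_i\mu_i\Big(\sum_k\br{i-k}^{-1}\mu_ka_{k-j}\Big)^2\\
&=C\sum_{i,k,l}\mu_i\mu_k\mu_l\br{i-k}^{-1}\br{i-l}^{-1}(a*a)_{k-l}\le C\norm\bmu_3^3.
\end{align*}
Lemma~\ref{lem:cells} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:BE} and Theorem~\ref{thm:gen}(i)}
Put $A=A_\beta/V_\beta^{1/2}$, $F=I_2(A)$ and $R=\widehat V_\beta/V_\beta-1$. By~\eqref{eq:schatten}, \eqref{eq:V} and Proposition~\ref{prop:U},
\[
\E R=0,\qquad\E R^2\le C\varepsilon^{4/3},\qquad\norm{\LL R}_{L^2}\le C\varepsilon,\qquad\norm A_3^3\le\varepsilon .
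\]
The studentized statistic is $S=F/|1+R|^{1/2}$. If $\varepsilon\le1$, Proposition~\ref{prop:ratio} applies with $\eta\le C\varepsilon$. If $\varepsilon>1$, the total variation bound is trivial.\qed

\subsection{Proof of Theorem~\ref{thm:CI} and Theorem~\ref{thm:gen}(ii)}
We keep the notation $A,F,R,S,\eta$. The bound on the length follows from $\big||1+R|^{1/2}-1\big|\le|R|$ and
\[
\E M_p\le\E M_3\le\Big(\sum_j\E|J_j|^6\Big)^{1/3}\le C\norm d_3\le C\varepsilon^{1/3}V_\beta^{1/2}.
\]

For the coverage, we show that the term $C_\alpha M_p$ gains more probability than the normal approximation can lose. Put $\vartheta=\norm\Sigma_p/V_\beta^{1/2}$, so that $\norm A_\infty\le\vartheta$. If $p=3$, then $\varepsilon=\vartheta^3$. If $p=\infty$ and $\beta=\delta_0$, then $\varepsilon\le\vartheta/2$. In both cases $\eta\le C\vartheta$ when $\vartheta\le1$.

By duality there is a finitely supported nonnegative sequence $(\gamma_j)$, of norm one in the space $\ell^{p'}$ with conjugate exponent, such that $\sum\gamma_jd_j\ge\norm d_p/2$. Let $Q=\sum\gamma_j|J_j|^2/\sum\gamma_jd_j$. By H\"older's inequality and Lemma~\ref{lem:cells}, $M_p\ge c\norm\Sigma_pQ$. So it suffices to find $L=L(\alpha)$ such that the event
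\[
\mathcal E=\big\{|F|>z|1+R|^{1/2}+L\vartheta Q\big\}
\]
has probability at most $\alpha$.

We can write $Q=\sum_iX(g_i)^2$, a finite sum with $\sum\norm{g_i}_\HC^2=1$. Then $\LL Q=2\sum X(g_i)X(Ag_i)$, so $\norm{\LL Q}_{L^2}\le C\vartheta$. Fix a smooth $\phi:\R\to[0,1]$ equal to $0$ on $(-\infty,1/24]$ and to $1$ on $[1/12,\infty)$, and set $\chi=\phi(Q)$. Then $\norm{\LL\chi}_{L^2}\le C\vartheta$, and $\E\chi\ge1-\sqrt{e/12}\ge1/2$ by~\eqref{eq:small}.

Let $L_0\ge1$ and $L\ge48L_0$, and suppose first that $\vartheta\le\vartheta_0$, where $\vartheta_0\le1/L_0$. Put $E=(z,z+L_0\vartheta]$. If $|R|\le1/2$, $S\in E$ and $\chi>0$, then
\[
|F|\le z|1+R|^{1/2}+2L_0\vartheta\le z|1+R|^{1/2}+L\vartheta Q,
\]
so $\mathcal E$ does not occur. Using Proposition~\ref{prop:ratio} twice, we get
\begin{align*}
\PP(\mathcal E)&\le\PP(|R|>1/2)+\PP(|S|>z)-\E[\one_E(S)\chi]\\
&\le\alpha+C_1\vartheta-\Big(\tfrac12-C_1\sqrt\vartheta\,\big(1+(z+1)^2\big)\Big)\PP(\NN\in E),
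\end{align*}
with $C_1$ absolute. Moreover $\PP(\NN\in E)\ge c_zL_0\vartheta$, where $c_z$ is the normal density at $z+1$. Choose $L_0=\max\{1,4C_1/c_z\}$, and then $\vartheta_0=\vartheta_0(\alpha)$ so small that the large bracket is at least $1/4$. This gives $\PP(\mathcal E)\le\alpha$.

If $\vartheta>\vartheta_0$, Chebyshev's inequality and~\eqref{eq:small} give
\[
\PP(\mathcal E)\le\PP\big(|F|>\sqrt{2/\alpha}\big)+\PP\big(L\vartheta_0Q\le\sqrt{2/\alpha}\big)\le\alpha
\]
once $L$ is large enough in terms of $\alpha$.\qed

\section{Inference for non-stationary or irregularly observed processes}\label{sec:irr}

\subsection{Arbitrary correlations}
Theorem~\ref{thm:irr}(i) is a special case of the following result, in which the correlation matrix is unrestricted.

\begin{proposition}\label{prop:any}
Let $(Y_1,\dots,Y_n)$ be a centered Gaussian vector with common variance $f>0$ and correlations $r_{ij}$. Put $\bar f=\frac1n\sum Y_i^2$ and $\widehat V_0=\bar f^2-\frac1{3n}\sum Y_i^4$. There is $C_\alpha$, depending only on $\alpha\in(0,1)$, such that
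\[
\PP\big(|\bar f-f|\le C_\alpha|\widehat V_0|^{1/2}\big)\ge1-\alpha,\qquad\E|\widehat V_0|^{1/2}\le2f\Big(\frac1{n^2}\sum_{i,j}r_{ij}^4\Big)^{1/4}.
\]
\end{proposition}

\begin{proof}
Take $f=1$. Since $\E Y_i^4=3$, we have $\E\widehat V_0=\Var\bar f$. The Carbery-Wright inequality~\cite{CW} states that $\PP(|P|\le x\,\E|P|)\le Cx^{1/4}$ for every nonzero polynomial $P$ of degree at most $4$ in independent standard normal variables. Hence $\PP(|\widehat V_0|\le x\Var\bar f)\le Cx^{1/4}$, and the first claim follows from Chebyshev's inequality.

Let $\bar H_k=\frac1n\sum H_k(Y_i)$, where $H_k$ is the $k$th Hermite polynomial, and let $\sigma_k=n^{-2}\sum r_{ij}^k$. Then $\widehat V_0=\bar H_2^2-\bar H_4/3$ and $\E\bar H_k^2=k!\,\sigma_k$. Since $\sigma_2\le\sqrt{\sigma_4}$, we get $\E|\widehat V_0|\le2\sigma_2+\frac13\sqrt{24\sigma_4}\le4\sqrt{\sigma_4}$.
\end{proof}

In the rest of this section we rescale time so that the $t_i$ are uniform on $\{1/N,2/N,\dots,1\}$, or on $[0,1]$ if $N=\infty$. The symbols $\PP$ and $\E$ refer to fixed times, and $\bar f=\frac1n\sum Z_{t_i}^2$.

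\subsection{Proof of Theorem~\ref{thm:irr}(ii): the upper bound}
By part (i) we may assume $\log N\le\sqrt n\log n$. Then
\[
\tau\coloneqq n^{-1}\log N=\ell^2\log n\le n^{-1/2}\log n .
\]
Let $\mu$ be the spectral measure of $Z$ on $\Lambda=\R/2\pi N\Z$. For $u\in\mathbb C^n$, we now write $\widehat u(\lambda)=\frac1n\sum u_ie^{\ii\lambda t_i}$ and $\norm u^2=\frac1n\sum|u_i|^2$. For the corresponding inner product, the matrix $\Sigma=(\rho(t_i-t_j)/n)$ satisfies $\br{\Sigma u,u}=\int|\widehat u|^2d\mu$. Put
\[
J(\lambda)=\frac1n\sum_iZ_{t_i}e^{\ii\lambda t_i},\qquad M=\max_\lambda|J(\lambda)|^2,\qquad U=\tr\Sigma^2=\tfrac12\Var\bar f .
\]

We use the restricted isometry theorem of Rudelson and Vershynin~\cite{RV}, in the form of~\cite[Theorem 12.32]{FR}. It gives an absolute constant $C_0$ with the following property. If $n\ge C_0s\log^2(4s)\log(8N)\log(9n)$ and $n\ge C_0s\log(1/\epsilon)$, then with probability at least $1-\epsilon$ all submatrices formed by at most $s$ columns of $(n^{-1/2}e^{2\pi\ii kt_i})_{i\le n,\,k\in\Z/N\Z}$ have operator norm at most $\sqrt2$. For large $n$ this applies with $s=\lfloor1/(\tau\log^4n)\rfloor\ge1$ and $\epsilon=1/n$. So we may assume that
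\begin{equation}\label{eq:rip}
\sum_{k\in\mathcal S}|\widehat u(2\pi k)|^2\le2\norm u^2\qquad\text{for all }u\in\mathbb C^n\text{ and }\mathcal S\subset\Z/N\Z\text{ with }|\mathcal S|\le s .
\end{equation}
The key point is that a large variance of $\bar f$ then shows up in the periodogram.

\begin{lemma}\label{lem:detect}
For $K\ge1$ and $\epsilon\in(0,1)$ there are $K'$ and $n_0$, depending only on $K$ and $\epsilon$, with the following property. If $n\ge n_0$ and~\eqref{eq:rip} holds, then every $Z$ with $f_Z=1$ and $U\ge K'\ell^2$ satisfies $\PP(M\le K\tau)\le\epsilon$.
\end{lemma}

\begin{proof}
Take $K'=101K/\epsilon^2$. Let $c(\lambda,\nu)=\E[J(\lambda)\overline{J(\nu)}]$, $d(\lambda)=c(\lambda,\lambda)$ and $d^*=\max d$. Expanding the sums gives
\[
\int d(\lambda)\,\mu(d\lambda)=U,\qquad\iint|c(\lambda,\nu)|^2\mu(d\lambda)\mu(d\nu)=\tr\Sigma^4 .
\]
If $d^*\ge K'\tau$, the claim follows from~\eqref{eq:small} at a single frequency. So assume that
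\begin{equation}\label{eq:case}
U\le d^*<K'\tau\le U\log n .
\end{equation}

We first bound $\norm\Sigma_\infty$. We have $d(\lambda)=\int|\widehat\one(\lambda-\nu)|^2\mu(d\nu)$, and $|\widehat\one(x)|\ge\cos1$ for $|x|\le1$. So each arc $\mathcal A_k=[2\pi k,2\pi(k+1))$ has mass at most $Cd^*$. For $|\mathcal S|\le s$, the Sobolev inequality on each arc gives
\[
\sum_{k\in\mathcal S}\sup_{\mathcal A_k}|\widehat u|^2\le C\int_0^{2\pi}\sum_{k\in\mathcal S}\big(|\widehat u|^2+|\widehat u'|^2\big)(2\pi k+x)\,dx\le C\norm u^2,
\]
where we applied~\eqref{eq:rip} to the vectors $(u_ie^{\ii xt_i})$ and $(t_iu_ie^{\ii xt_i})$. Order the arcs by decreasing mass and group them in blocks of $s$. In each block after the first, the largest mass is at most the average mass in the preceding block. Summing over the blocks and using~\eqref{eq:case}, we find
\[
\norm\Sigma_\infty\le C(d^*+1/s)\le CU\log^5n,\qquad\text{and so}\qquad\tr\Sigma^4\le CU^3\log^{10}n .
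\]

Now let $\mathcal B=\{\lambda:d(\lambda)\ge U/2\}$. From $U\le U/2+d^*\mu(\mathcal B)$ we get $\mu(\mathcal B)\ge1/(2\log n)$. For $\lambda\in\mathcal B$, the real or the imaginary part of $J(\lambda)$ has variance at least $U/4$. Let $G_\lambda$ be the first such part, normalized to have variance one. Then
\[
M\ge UG_\lambda^2/4,\qquad|\E[G_\lambda G_\nu]|\le U^{-1}\sum_{\pm,\pm}|c(\pm\lambda,\pm\nu)|.
\]
If $\lambda,\nu$ are drawn independently from $\mu(\cdot\,|\,\mathcal B)$, the average of $(\E[G_\lambda G_\nu])^2$ is therefore at most $CU\log^{12}n\le CK'n^{-1/2}\log^{13}n$. Draw $k=\lfloor n^{1/5}\rfloor$ frequencies in this way. For large $n$, with positive probability all pairwise correlations of $G_{\lambda_1},\dots,G_{\lambda_k}$ are at most $1/2$. Fix such frequencies. By Slepian's lemma, with independent standard normal $\NN_0,\dots,\NN_k$,
\[
\PP\Big(\max_iG_{\lambda_i}\le\tfrac12\sqrt{\log k}\Big)\le\PP\Big(\NN_0+\max_{1\le i\le k}\NN_i\le\sqrt{\tfrac12\log k}\Big)\longrightarrow0 .
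\]
Thus, for large $n$, with probability at least $1-\epsilon$ we have $M\ge U\log k/16\ge K'\tau/100>K\tau$.
\end{proof}

By~\eqref{eq:small} and the inequalities of Markov and Chebyshev, there is $b=b(\alpha)\ge1$ such that, whenever $f_Z=1$, the event
\[
\mathcal G=\{b^{-1}\le\bar f\le b,\ |\bar f-1|\le b\sqrt U\}
\]
has probability at least $1-\alpha/2$. Take $K'$ from Lemma~\ref{lem:detect} with $K=64b$ and $\epsilon=\alpha/2$. Let $\II$ have endpoints $\bar f(1\pm b^2\sqrt{K'}\ell)$ if $M\le64\tau\bar f$, and let $\II=[0,b\bar f]$ otherwise. This interval is scale equivariant, so it suffices to consider unit variance.

If $U<K'\ell^2$, both candidate intervals contain $1$ on $\mathcal G$. If $U\ge K'\ell^2$, then on $\mathcal G\cap\{M>K\tau\}$ the second one is selected and contains $1$. Hence $\II$ is honest.

Now let the observations be independent standard normal. Then $\PP(\bar f<1/2)\le8/n$. Since $|J'|\le\bar f^{1/2}$, the maximum of $|J|$ over $N^2$ equidistant points of $\Lambda$ is at least $\sqrt M-\pi\bar f^{1/2}/N\ge\sqrt M-(\tau\bar f)^{1/2}$. If $\bar f\ge1/2$ and $M>64\tau\bar f$, then $|J|^2>24\tau$ at one of these points. The real and imaginary parts of $J(\lambda)$ have variance at most $1/n$, so this has probability at most $4N^2e^{-6n\tau}=4N^{-4}$. The second interval is thus selected with probability $O(1/n)$. By the Cauchy-Schwarz inequality, $\E_1|\II|\le2b^2\sqrt{K'}\ell+Cbn^{-1/2}$. As $\ell\ge n^{-1/2}$, the upper bound follows.\qed

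\subsection{Proof of Theorem~\ref{thm:irr}(ii): the lower bound}
We construct a mixture of processes of variance exactly $2$ whose samples look like independent data with a random variance, at distance of order $\ell$ from $2$. The passage from such a mixture to a bound on length is standard~\cite{Lo}, as is the comparison of Gaussian mixtures through their moments (see for instance~\cite{WY}).

Put $\gamma=(1-2\alpha)/5$ and $r=\lceil K/\ell^2\rceil$, where $K=K(\alpha)\ge20$ is chosen below. For large $n$ we have $K\sqrt n\le r\le Kn$. With probability at least $1-1/n$ the times are distinct. In that case there is a continuous stationary Gaussian process $\zeta$, with triangular covariance, whose sample $\boldsymbol\zeta=(\zeta_{t_i})$ is a standard normal vector. Let
\[
Z_t=\zeta_t+\sum_{l=1}^rB_l\cos(\omega_lt+\phi_l),
\]
where $B_l\ge0$, $B_l^2$ is exponential with mean $2/r$, $\phi_l$ is uniform on $[0,2\pi]$, and all ingredients are independent. For fixed $\omega_1,\dots,\omega_r$, this is a stationary Gaussian process with $f_Z=2$. An honest interval $\II$ therefore contains $2$ with probability at least $1-\alpha$, and this remains true when the $\omega_l$ are independent copies of a random frequency $\omega$.

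\emph{Step 1: a random frequency produces nearly independent phases.} Let $\mathbf c=(\cos(\omega t_i+\phi))_{i\le n}$ and $\mathbf c^*=(\cos\phi_i^*)_{i\le n}$, where $\phi$ and the $\phi_i^*$ are independent uniform phases. For $b\ge0$, put $e(b)=d_{TV}(\boldsymbol\zeta+b\mathbf c,\boldsymbol\zeta+b\mathbf c^*)$, with $\boldsymbol\zeta$ an independent standard normal vector. We claim that, with probability tending to one over the times, the law of $\omega$ can be chosen so that
\begin{equation}\label{eq:soft}
r\,\E[e(B_1)]\le\gamma .
\end{equation}

If $N=\infty$, the times are almost surely linearly independent over $\mathbb Q$. Take $\omega$ uniform on $[0,\Omega]$. As $\Omega\to\infty$, the Kronecker-Weyl theorem gives $\mathbf c\to\mathbf c^*$ in law. Then $e(b)\to0$ for each $b$ by Scheff\'e's lemma, and~\eqref{eq:soft} holds for large $\Omega$.

If $N<\infty$, take $\omega$ uniform on $[0,2\pi N]$. The likelihood ratios of $\NN(x,I)$ and $\NN(y,I)$ with respect to $\NN(0,I)$ have inner product $e^{x\cdot y}$ in $L^2(\NN(0,I))$. Expanding this exponential and bounding the $L^1$ distance by the $L^2$ distance, we get
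\[
e(b)^2\le\sum_{k\ge1}\frac{b^{2k}}{k!}\sum_{i_1,\dots,i_k}\big(\E[c_{i_1}\cdots c_{i_k}]-\E[c^*_{i_1}\cdots c^*_{i_k}]\big)^2 .
\]
The first expectation is the proportion of sign vectors $(\sigma_j)\in\{\pm1\}^k$ with $\sum\sigma_j=0$ and $\sum\sigma_jt_{i_j}=0$. The second is the proportion for which the linear form $x\mapsto\sum\sigma_jx_{i_j}$ vanishes identically. Their difference thus lies in $[0,1]$. Its average over the times is at most $1/N$, because a nonzero linear form vanishes at $(t_1,\dots,t_n)$ with probability at most $1/N$. So the average of $e(b)^2$ over the times is at most $e^{nb^2}/N$.

If $b^2\le4r^{-1}\log n$, then $nb^2\le\frac15\log N$, and the average of $e(b)$ is at most $N^{-2/5}\le n^{-6/5}$. Also $\PP(B_1^2>4r^{-1}\log n)=n^{-2}$. Hence the left side of~\eqref{eq:soft} has average at most $2Kn^{-1/5}$, and the claim follows from Markov's inequality.

\emph{Step 2: independent phases are nearly Gaussian.} We claim that
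\begin{equation}\label{eq:gauss}
d_{TV}\big(\boldsymbol\zeta+b\mathbf c^*,\NN(0,(1+b^2/2)I)\big)\le C\sqrt n\,b^4 .
\end{equation}
We may assume $b\le1$. After standardization, each coordinate has the law of $\varrho Y+\sqrt{1-\varrho^2}\,\NN$, where $Y=\sqrt2\cos\phi$ and $\varrho^2=b^2/(2+b^2)\le1/3$. By Mehler's formula, its chi-square divergence from $\NN$ is $\sum_{k\ge1}\varrho^{2k}(\E H_k(Y))^2/k!$, and this series converges at $\varrho^2=1/3$ because $Y$ is bounded. Its first three terms vanish, so it is at most $Cb^8$. Relative entropy is bounded by the chi-square divergence and is additive over coordinates. Pinsker's inequality now gives~\eqref{eq:gauss}.

\emph{Step 3: conclusion.} Condition on $B_1,\dots,B_r$, and replace the $r$ sampled sinusoids, one at a time, by independent vectors with laws $\NN(0,\frac12B_l^2I)$. Adding an independent vector cannot increase total variation, so the $l$th replacement costs at most $e(B_l)+C\sqrt nB_l^4$. As $\E B_l^4=8/r^2$, the expected total cost is at most $\gamma+8C\sqrt n/r\le2\gamma$, provided $K\ge8C/\gamma$.

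After these replacements, the observations are conditionally independent with law $\NN(0,\mathsf s)$, where $\mathsf s=1+\frac12\sum B_l^2$. In this model $\II$ contains $2$ with probability at least $1-\alpha-2\gamma$. By honesty for the multiples of $\zeta$, it contains $\mathsf s$ with probability at least $1-\alpha$. Since $\sqrt r(\mathsf s-2)\to\NN$ in law, there is $c'=c'(\alpha)>0$ such that $\PP(|\mathsf s-2|\ge c'\mathsf s/\sqrt r)\ge1-\gamma$ for large $n$. All three events occur with probability at least $1-2\alpha-3\gamma=2\gamma$. Therefore
\[
\sup_{s>0}s^{-1}\E_s|\II|\ge\E\big[|\II|/\mathsf s\big]\ge2\gamma c'/\sqrt r\ge\gamma c'K^{-1/2}\ell,
\]
which completes the proof of Theorem~\ref{thm:irr}.\qed

\section{Application to fractional Ornstein-Uhlenbeck processes}\label{sec:OU}

We return to the two regular schemes, in the original time unit. In discrete time, $\int\cdot\,dt$ stands for $\Delta$ times the sum over $\Delta\Z$. Young's inequality gives, as in~\cite{BBNP,DEKN},
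\begin{equation}\label{eq:young}
\kappa\le\frac{8}{\sqrt T\,(TV)^{3/2}}\Big(\int_{-T}^T|\rho(t)|^{3/2}dt\Big)^2,\qquad TV=2\int\Big(1-\frac{|t|}T\Big)_+\rho(t)^2dt .
\end{equation}
Let $Z_t=\int_{-\infty}^te^{-\theta(t-s)}dB^H_s$, where $\theta>0$ and $B^H$ is a fractional Brownian motion with Hurst index $H\in(0,1)$.

\begin{corollary}
There is $C=C(\theta,H)$ such that for all $T\ge2$, in continuous time or with any step $\Delta\le1$,
\[
d_{TV}\bigg(\frac{\bar f-f_Z}{|\widehat V|^{1/2}},\NN\bigg)\le C\begin{cases}T^{-1/2}&\text{if }0<H<2/3,\\ T^{-1/2}\log^2T&\text{if }H=2/3,\\ T^{6H-9/2}&\text{if }2/3<H<3/4,\\ (\log T)^{-3/2}&\text{if }H=3/4.\end{cases}
\]
As $T\to\infty$, the honest interval of Theorem~\ref{thm:CI} satisfies $|\II|/(2z\sqrt V)\to1$ in $L^1$ if $H\le3/4$, and $T^{2-2H}\E|\II|$ stays bounded if $H>3/4$.
\end{corollary}

\begin{proof}
Constants here depend on $\theta$ and $H$. By~\cite[Theorem 2.3]{CKM}, $\rho(t)$ is asymptotic to a nonzero multiple of $t^{2H-2}$ if $H\ne1/2$. For $H=1/2$ it decays exponentially. Since $\rho$ is continuous at $0$, we have $TV\ge c$ uniformly in $\Delta\le1$. Moreover $TV\ge c\log T$ if $H=3/4$, and $V\le CT^{4H-4}$ if $H>3/4$. It remains to insert these bounds in~\eqref{eq:young} and in Theorems~\ref{thm:BE} and~\ref{thm:CI}.
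\end{proof}

Neither $\widehat V$ nor $\II$ uses $\theta$ or $H$, so a single procedure serves on both sides of the threshold $H=3/4$. When $H$ is known, the identity $f_Z=H\Gamma(2H)\theta^{-2H}$ turns $\II$ into a confidence interval for the drift, valid for all $T$ and $\Delta$.

\section{Technical results}\label{sec:tech}

\subsection{Factorization and the majorant}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
In discrete time, $\widehat\phi$ is a nonnegative cosine polynomial in $\lambda/n$ of degree less than $n(1+h)$. By the Fej\'er-Riesz theorem it is the squared modulus of a polynomial in $e^{\ii\lambda/n}$ of the same degree with real coefficients. These coefficients give $\xi$.

In continuous time, $\phi$ is positive definite, and so is its restriction to the grid of step $(1+h)/k$. Apply the discrete case on this grid, and extend the root to a step function $\xi_k$ on $(0,1+h]$. Then $\int\xi_k^2=\phi(0)$, and $|\widehat{\xi_k}|^2\to\widehat\phi$ pointwise by convergence of Riemann sums. Any weak limit point of $(\xi_k)$ in $L^2(0,1+h)$ is a suitable $\xi$.
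\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
First let $\G=\R$ and $\lambda>0$. Put $\Phi(\lambda)=\int_0^\lambda u^{-1/2}e^{\ii u}du$. Splitting at $u=1$ and integrating by parts shows that $|\Phi|\le4$. Integration by parts also gives
\[
K(\lambda)=\lambda^{-3/2}\int_0^\lambda u^{-1/2}\sin(\lambda-u)\,du,\qquad q(\lambda)=11\lambda^{-3/2}\operatorname{Im}\Phi(\lambda).
\]
Hence $|K(\lambda)|\le\min\{4/3,4\lambda^{-3/2}\}$, and the upper bound on $q$ holds. Next,
\[
\operatorname{Im}\Phi(\lambda)=\frac{1-\cos\lambda}{\sqrt\lambda}+\frac12\int_0^\lambda\frac{1-\cos u}{u^{3/2}}\,du,
\]
and $1-\cos u\ge2u^2/\pi^2$ on $[0,\pi]$. For $\lambda\le\pi$ this gives $q(\lambda)\ge88/(3\pi^2)>4/3$. For $\lambda\ge\pi$ it gives $\lambda^{3/2}q(\lambda)\ge22/(3\sqrt\pi)>4$. So $|K|\le q$.

For $\G=\frac1n\Z$, Poisson summation shows that $K$ and $q$ are the $2\pi n$-periodizations of the functions just studied. Both inequalities are preserved, because $\sum_l(1+|\lambda+2\pi nl|)^{-3/2}\le C(1+|\lambda|)^{-3/2}$ for $\lambda\in[-\pi n,\pi n]$.
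\end{proof}

\subsection{Inequalities for the spectral measure}

\begin{proof}[Proof of Lemma~\ref{lem:seq}]
Fix $u=i-k$ and $v=i-l$, and apply H\"older's inequality in $i$. The left side of~\eqref{eq:tri} is then at most $\norm x_3^3\sum_{u,v}\br u^{-1}\br v^{-1}\br{u-v}^{-1/2}$. This sum is finite by Young's inequality, since $\br\cdot^{-1}\in\ell^{6/5}$ and $\br\cdot^{-1/2}\in\ell^3$.

The left side of~\eqref{eq:quad} is the sum over $(i,j,k,l)\in\Z^4$ of the product
\[
\Big(y_i\sqrt{a_{l-i}a_{l-j}a_{k-j}}\Big)\Big(y_j\sqrt{a_{k-j}a_{k-i}a_{l-i}}\Big)\Big(x_kx_l\sqrt{a_{k-i}a_{l-j}}\Big).
\]
With $\sigma=\sum_ka_k^{3/2}<\infty$, the $\ell^3(\Z^4)$ norms of the three factors are $\sigma\norm y_3$, $\sigma\norm y_3$ and $\sigma^{2/3}\norm x_3^2$. H\"older's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
We have $d_j=\int|\Theta(\lambda-\pi j)|^2\mu(d\lambda)$. If $\Lambda_k$ is nonempty, then $k\in\J$, and by symmetry at least half of the mass of $\Lambda_k$ lies within distance $\pi$ of $\pi k$. By~\eqref{eq:dir}, $d_k\ge2\mu_k/\pi^2$. Thus $\norm\bmu_p\le C\norm d_p$.

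Next, $d_j=\br{\Sigma u_j,u_j}$ for the unit vectors $u_j(t)=e^{\ii\pi jt}$ of $L^2(\W,m)$. So $\norm d_\infty\le\norm\Sigma_\infty$. By Jensen's inequality and~\eqref{eq:pars}, $\sum_jd_j^3\le\sum_j\br{\Sigma^3u_j,u_j}=2\tr\Sigma^3$.

It remains to bound $\norm\Sigma_p$. For $p=3$, \eqref{eq:dir} and~\eqref{eq:tri} give
\[
\tr\Sigma^3=\iiint\Theta(\lambda-\nu)\Theta(\nu-\nu')\Theta(\nu'-\lambda)\,\mu(d\lambda)\mu(d\nu)\mu(d\nu')\le C\norm\bmu_3^3 .
\]
For $p=\infty$ we use Gallagher's large sieve argument~\cite{Ga}. Each arc $[\pi j,\pi(j+1)]$ has mass at most $2\norm\bmu_\infty$. For $g\in L^2(\W,m)$, the Sobolev inequality on each arc and Plancherel's identity give
\[
\int|\widehat g|^2d\mu\le C\norm\bmu_\infty\int_\Lambda\big(|\widehat g|^2+|\widehat g'|^2\big)d\lambda\le C\norm\bmu_\infty\int|g|^2dm .\qedhere
\]
\end{proof}

\end{document}
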